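# Local Navigation Functions and the Information They Need about Each Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation function has no local minimum other than the goal. The known constructions that run on local sensing need either sufficiently curved obstacles or extra knowledge, such as a center for each obstacle. This paper measures how much knowledge is necessary. A point agent moves in a ball of radius $N$ in $\mathbb R^n$, among disjoint smooth obstacles whose features and gaps have at least unit size. A sensor of fixed range shows the nearby part of each obstacle and a label attached to it. For fixed $n\ge2$, the shortest labels that permit a navigation function have $\log_2N+O(1)$ bits for convex obstacles. They have $\Theta(\log N)$ bits for obstacles that are star-shaped about a unit ball, with the sharp value $2\log_2N+O(1)$ in the plane, and $\Theta(N^n)$ bits for obstacles diffeomorphic to balls. For unlabeled convex worlds specified by bounds on curvature and on distance to the goal, the Rimon–Koditschek curvature condition becomes necessary as the sensor range shrinks. We also characterize the classes of worlds that have a uniform local navigation function, by a game in which an adversary changes the world outside the agent's view.

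*Keywords:* Navigation Functions; Obstacle Avoidance; Local Sensing; Lower Bounds.

## 1 Introduction

A navigation function solves a path planning problem with one scalar field: its negative gradient avoids the obstacles and leads to the goal from almost every start. Koditschek and Rimon (1990) showed that every smooth compact connected free space has one, but their proof uses the whole free space. In this paper we ask when a navigation function can be evaluated from what the agent sees and, when it cannot, how much more the agent must be told.

Existing constructions are of two kinds. The first needs only nearby measurements. It covers spheres (Lionis et al., 2007) and obstacles that are sufficiently curved relative to their distance from the goal (Filippidis and Kyriakopoulos, 2012; Paternain et al., 2018). Similar curvature conditions appear in the reactive controllers of Arslan and Koditschek (2019) and Smaili and Berkane (2025). The second kind deforms the obstacles into spheres or points. It handles many more shapes, but uses their centers or a description of their geometry (Rimon and Koditschek, 1991, 1992; Loizou, 2017; Vasilopoulos and Koditschek, 2018). Particular potentials are known to develop traps behind flat obstacles. To our knowledge, there has been no lower bound on the information needed by all potentials.

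The work of Kumar, Paternain and Ribeiro (2019) sharpens the question. To treat ellipsoids of any eccentricity, they give up the gradient structure and supply the direction to each obstacle's center. They then ask whether the gap between local and global information can be closed for convex and star obstacles. For those obstacles, a center cannot be read from a small piece of boundary. It is a short message about the rest of the obstacle. Is such a message necessary, and is a center the right one?

We allow every obstacle to carry a *label*, which the agent reads whenever part of that obstacle is in range. For a workspace of radius $N$ at unit resolution, with the dimension and sensor range fixed, our main result gives the following table.

| Obstacles | Least number of bits per label | A sufficient label |
|---|---|---|
| Convex | $\log_2N+O(1)$ | distance to the goal, and one bit |
| Stars, $n=2$ | $2\log_2N+O(1)$ | center |
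| Stars, $n\ge3$ | $\Theta(\log N)$ | center |
| Diffeomorphic to balls | $\Theta(N^n)$ | map of the obstacle |

Thus a center has the right size for planar stars, and is longer than necessary for convex obstacles. For general shapes, no label is shorter than a map by more than a constant factor. We also give a general existence criterion and show that, without labels, the curvature restriction cannot be removed by a better formula.

The criterion is in the spirit of converse Lyapunov theorems (Lin et al., 1996). Its proof localizes the cancellation of minima (Milnor, 1965) behind the Koditschek–Rimon existence theorem. Indistinguishable views and label sizes are ideas from distributed computing (Angluin, 1980; Göös and Suomela, 2016). The positive statements of Theorem 2 and the upper bound for stars are versions of the known constructions above, included for completeness.

Section 2 sets up the model, and Section 3 states the three theorems. Sections 4–6 prove them, with the Morse theory deferred to the appendices. Section 7 discusses what remains open.

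## 2 Worlds, Views, & Navigation Functions

Let $n\ge2$, and write $B(x,s)$ for an open ball. The goal is the origin, the minimizer of $f_0(x)=|x|^2/2$. The workspace is $\mathcal X=\bar B(0,N)$. A *world* $W$ is a finite, possibly empty, family of disjoint smoothly embedded closed $n$-balls $\mathcal O_i\subset\operatorname{int}\mathcal X$. Its free space is
$$\mathcal F=\mathcal X\setminus\bigcup_i\operatorname{int}\mathcal O_i .$$
Let $\nu$ be the unit normal of $\partial\mathcal F$ pointing into $\mathcal F$, and let $d$ be the signed distance to $\partial\mathcal F$, positive in $\mathcal F$. The following assumption is in force throughout.

**Assumption 1 (Unit resolution).** $B(0,2)\subset\mathcal F$. For every $y\in\partial\mathcal F$, the outer ball $B(y+\nu,1)$ lies in $\mathcal F$ and the inner ball $B(y-\nu,1)$ misses $\mathcal F$.

Distinct boundary components are then at least $2$ apart. On $\{|d|\le1/2\}$, the function $d$ is smooth and $\|\nabla^2d\|\le2$.

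We consider three classes of worlds, $\mathsf{Convex}\subset\mathsf{Star}\subset\mathsf{All}$. In the first, every obstacle is convex. In the second, every obstacle has a center $c_i$ with
$$\nu(y)^\top(y-c_i)\ge1\qquad\text{for all }y\in\partial\mathcal O_i, \tag{1}$$
so that it is star-shaped about each point of $B(c_i,1)$. The third has no further restriction.

We use Blaschke's rolling theorem (Brooks and Strantzen, 1989). A smooth convex body with principal curvatures at most $1$ contains every unit ball tangent to it from the inside. A smooth convex body with principal radii of curvature at most $R$ lies in every ball of radius $R$ that shares a boundary point and outer normal with it.

### 2.1 Navigation Functions

A *navigation function* is a smooth map $\varphi:\mathcal F\to[0,1]$ such that (i) the origin is its only local minimum, (ii) its critical points are interior and nondegenerate, and (iii) $\varphi^{-1}(1)=\partial\mathcal F$. Property (i) gives the *minimum principle*:

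> If $E\subset\mathcal F\setminus\{0\}$ is compact, no minimizer of $\varphi$ on $E$ lies in the interior of $E$ relative to $\mathcal F$.

Fix a range $r>0$ and put $r_0=\min\{r,1\}/2$. Let $\sigma$ be smooth and nondecreasing, with $\sigma(t)=t$ near $0$ and $\sigma(t)=1$ for $t\ge r_0$. The localized Rimon–Koditschek (RK) potential of integer order $k$ is
$$\varphi_k=\frac{f_0}{\big(f_0^k+\sigma(d)\big)^{1/k}}. \tag{2}$$

### 2.2 Views and Labels

In a *labeled world*, each obstacle $\mathcal O_i$ has a label $\ell_i$. The *view* of range $r$ at $x\in\mathcal F$ is
$$\Big(x,\ \big\{(\mathcal O_i\cap B(x,r),\ \ell_i):\ \mathcal O_i\cap B(x,r)\neq\emptyset\big\}\Big).$$
A family of functions, one for each world of a class, has *range* $r$ if the value at $x$ depends only on this view. The dependence on the view may be arbitrary. A *navigation function of range $r$* for the class is a family of navigation functions with this property.

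Let $L(\mathcal W,r)$ be the least $L$ such that the worlds of $\mathcal W$ can be labeled from $\{1,\dots,L\}$ so that they have a navigation function of range $r$. The labels may be chosen with knowledge of the whole world. Unlabeled worlds correspond to $L=1$.

A uniformly bounded family $u$ is a *rank with step $\delta$* if there is an $\eta>0$ such that, in every world, each $x\in\mathcal F$ with $|x|>\delta$ has a point $x'\in\mathcal F$ with
$$|x'-x|\le\delta,\qquad u(x')\le u(x)-\eta. \tag{3}$$
A rank need not be continuous. A navigation function for a class is *uniform* if it is a rank for every step $\delta>0$. For a finite class, this is automatic by compactness.

## 3 Existence of Local Navigation Functions

### 3.1 A Replacement Game

Changing the world outside the view does not change the current value of a local potential. This suggests the following game, with range $r$ and step $\delta$, on a class $\mathcal W$ of labeled worlds.

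In each round, an adversary may first replace the world by any member of $\mathcal W$ that gives the same view at the agent's position. The agent then moves to a free point at distance at most $\delta$. The agent has unlimited memory and is told the current world. It *wins* if it can force arrival at the origin within a number of rounds that is bounded over all initial positions and worlds.

**Theorem 1.** *Let $\mathcal W$ be any class of labeled worlds in $\mathcal X$ satisfying Assumption 1, and let $r\ge0$. The following are equivalent.*

1. *For every $r'>r$, the class has a uniform navigation function of range $r'$.*
2. *For every $r'>r$ and $\delta>0$, the agent wins the game with range $r'$ and step $\delta$.*

### 3.2 Worlds without Labels

For $D\ge2$, let $\mathcal W(R,D)$ consist of the convex worlds whose obstacles have principal radii at most $R$ and lie at distance at least $D$ from the goal. The *axis ratio* of an ellipsoid is its longest semiaxis divided by its shortest.

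**Theorem 2.** *Consider unlabeled worlds satisfying Assumption 1.*

*(a) If $R<D+2$, then for every $r>0$ and all large $k$, (2) is a navigation function of range $r$ for $\mathcal W(R,D)$. If $0<r<1$, $N\ge R+2$ and*
$$R\ge D+2+r^2/R,$$
*then $\mathcal W(R,D)$ has no navigation function of range $r$.*

*(b) For all large $k$, (2) is a navigation function in every world of ellipsoids with axis ratio at most $\sqrt2$. If $q>\sqrt2$ and $N$ is large, there is no $C^2$ function $\Phi$ such that $\Phi(x,d_{\mathcal O}(x),\nabla d_{\mathcal O}(x))$ is a navigation function in every world consisting of one ellipsoid $\mathcal O$ of axis ratio $q$. Here $d_{\mathcal O}$ is the distance to $\mathcal O$.*

Part (b) is stated for distance and bearing measurements because an exact piece of an ellipsoid's boundary determines the whole ellipsoid.

### 3.3 Information Guarantees

Our main result bounds the number of labels needed beyond these thresholds.

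**Theorem 3.** *Fix $n\ge2$ and $r>0$. Under Assumption 1, there are constants $\kappa,K>0$ such that, for all large $N$:*

*(a) $\kappa N\le L(\mathsf{Convex},r)\le4N$.*

*(b) $\kappa N\le L(\mathsf{Star},r)\le KN^n$, and $L(\mathsf{Star},r)\ge\kappa N^2$ if $n=2$.*

*(c) $\kappa N^n\le\log_2L(\mathsf{All},r)\le KN^n$.*

*In the upper bounds, each label depends only on its own obstacle, and the navigation function is an increasing function of $f_0$ wherever $d\ge r$.*

The proof, in Section 6, has three ideas.

- Any local rank with a small step can be converted into a local navigation function (Lemma 1).
- A rank can be built by lowering $|x|$ along each obstacle boundary. This creates a channel that drains toward the side facing the goal, and the label sets its height.
- A trap must drain across every cut that separates it from the goal. If different worlds look the same on the cut but need different values there, their labels must differ.

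**Remark 1.** The lower bounds in Theorems 2(a) and 3 use worlds with at most one obstacle. They need only continuity of the potential and the absence of other local minima. By Lemma 1, the bounds of Theorem 3 also apply to any strategy that wins the replacement game with small steps. They do not restrict non-gradient feedback or algorithms with memory in a *fixed* world, such as bug algorithms (Lumelsky and Stepanov, 1987).

## 4 Proof of Theorem 1

The main step is the following lemma.

**Lemma 1.** *There is a constant $C_n$, depending only on $n$, with the following property. If a class has a rank $u$ of range $r$ and step $\delta\le1/C_n$, then it has a uniform navigation function $\varphi$ of range $r+C_n\delta$. If $u(x)=|x|$ on $\operatorname{int}\mathcal F$, then $\varphi$ is an increasing function of $|x|$ on $\{d\ge C_n\delta\}$.*

*Proof.* See Appendix A. ∎

Assume statement 2, and fix $r'>r$. Choose $r''\in(r,r')$ and $\delta\le1/C_n$ with $r''+C_n\delta\le r'$. In the game with range $r''$ and step $\delta$, let $u(x)$ be the least number of rounds in which the agent can force arrival.

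The adversary moves first, so $u(x)$ depends only on the view. It is bounded by hypothesis. The adversary may leave the world unchanged, and the agent's best reply then gives (3) with $\eta=1$. Lemma 1 yields statement 1.

Conversely, take a uniform navigation function of range $r''\in(r,r')$. Shorter steps are allowed, so we may assume $r''+\delta\le r'$. The view of range $r'$ determines $\varphi$ at all free points within distance $\delta$. The agent can therefore choose $x'$ as in (3). Replacements leave the current value of $\varphi$ unchanged. After at most $1/\eta$ rounds we have $|x|\le\delta$, and one more step reaches the origin. ∎

## 5 Proof of Theorem 2

### 5.1 Sufficiently curved obstacles

**Lemma 2.** *Suppose that the obstacles are convex and that, at every obstacle boundary point with $\nu(y)=y/|y|$, all principal radii are less than $|y|$. Then (2) is a navigation function for all $k\ge k_0(N,\sigma)$. The inner balls of Assumption 1 are not needed.*

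*Proof.* The origin is a nondegenerate minimum. On $\partial\mathcal F$ we have $\varphi_k=1$ and $\nabla\varphi_k\ne0$. Elsewhere, $\varphi_k=(1+e^{-\Psi})^{-1/k}$ with $\Psi=k\log f_0-\log\sigma(d)$. A critical point satisfies
$$\frac{2kx}{|x|^2}=\frac{\sigma'(d)}{\sigma(d)}\nabla d .$$
For large $k$, this forces $d$ into the interval where $\sigma(d)=d$. Thus $d=|x|/2k$ and $\nabla d=x/|x|$. The nearest boundary point $y$ lies on an obstacle and has $\nu(y)=y/|y|$.

Let $R_j$ be the principal radii at $y$. The eigenvalues of $\nabla^2\Psi$ are
$$\frac{4k^2-2k}{|x|^2}>0\qquad\text{and}\qquad\frac{2k}{|x|}\Big(\frac1{|y|+d}-\frac1{R_j+d}\Big)<0 .$$
The critical point is a nondegenerate saddle. ∎

At a point with $\nu(y)=y/|y|$, the inner ball gives $y-2\nu\in\mathcal O_i$. Hence $|y|\ge D+2$ in $\mathcal W(R,D)$, which proves the first half of (a).

For an ellipsoid $(y-c)^\top A(y-c)=1$, put $G=|A(y-c)|$. The principal radii at $y$ are at most $G/\lambda_{\min}(A)$, and the chord along the normal has length $2G/(\nu^\top A\nu)$. If the axis ratio is at most $\sqrt2$, the chord is at least as long as every principal radius. When $\nu=y/|y|$, the goal lies beyond the end of this chord. This proves the first half of (b).

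### 5.2 A ball that encloses the goal

For the negative statements, we evaluate the proposed rule on the shell $S=\{R\le|x|\le N\}$, as though $\bar B(0,R)$ were an obstacle. This is not a legal world, but each of its views occurs in one.

**Part (a).** If $\sin\alpha=r/R$, then $2(R-1)(1-\cos\alpha)<r^2/R$. We can therefore choose $\alpha<\alpha'<\pi/2$ with
$$R\sin\alpha>r,\qquad 2(R-1)(1-\cos\alpha')\le r^2/R .$$
Let $a:[0,\pi]\to[1,R]$ be smooth and symmetric about $\pi/2$. Require $a=R$ on $[0,\alpha]$ and $a=1$ on $[\alpha',\pi/2]$. For a unit vector $e$, let $\mathcal O_e$ be the convex body of revolution about $e$ with meridian
$$\theta\mapsto\Big(\int_0^\theta a(s)\cos s\,ds,\ \ R-\int_0^\theta a(s)\sin s\,ds\Big).$$

Its principal radii are $a(\theta)$ and weighted averages of $a$, so they lie in $[1,R]$. By the rolling theorem, it has inner unit balls and lies in $\bar B(0,R)$. Its thickness along $e$ is at most $2+r^2/R$, so its distance from the goal is at least $D$. It therefore forms a world of $\mathcal W(R,D)$.

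The boundary of $\mathcal O_e$ contains the spherical cap of angle $\alpha$ about $Re$. Put $r'=\min\{1,R\sin\alpha\}>r$, and let $t\ge R$. A point of $\bar B(0,R)\cap B(te,r')$ is within $r'$ of $Re$. It lies under the cap at depth less than $1$, hence in $\mathcal O_e$. So $\mathcal O_e$ and $\bar B(0,R)$ give the same views throughout a neighborhood of $te$.

A navigation function of range $r$ would thus define a function on $S$ that coincides, near each point, with the navigation function of a legal world. This function is continuous and has a minimizer. That point is a nonzero local minimum in the legal world, a contradiction.

**Part (b).** Put $R=N-2$. Let $\mathcal O_e$ be the spheroid with far pole $Re$, semiaxis $R/q^2$ along $e$, and remaining semiaxes $R/q$. Its principal radii lie in $[R/q^3,R]$ and equal $R$ at the poles. Its distance from the goal is $R(1-2/q^2)$. It satisfies Assumption 1 for large $N$.

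The function $g(x)=\Phi(x,|x|-R,x/|x|)$ agrees with the proposed navigation function for $\mathcal O_e$ on $S\cap\mathbb R_+e$. Hence $g=1$ on $\partial S$ and $g<1$ inside. Let $x_0=te$ be an interior minimizer.

Near $Re$, the spheroid and the sphere are even graphs with the same quadratic part. They differ only at fourth order, and so
$$d_{\mathcal O_e}(x)=|x|-R+O(|x-x_0|^4).$$
Both distances are smooth, so their derivatives through order three agree at $x_0$. The proposed navigation function therefore has the same gradient and Hessian there as $g$. The point $x_0$ is either a degenerate critical point or a local minimum, a contradiction. ∎

## 6 Proof of Theorem 3

### 6.1 A channel along each obstacle

Let $D_i=\operatorname{dist}(0,\mathcal O_i)\ge2$. Let $m_i$ be the multiple of $1/2$ in $[D_i+\frac14,D_i+\frac34)$. It takes at most $2N$ values.

**Lemma 3.** *Let $\delta\le1/8$, and suppose that each label contains $m_i$. Let $p:\partial\mathcal O_i\to[0,1/4]$ depend only on $y$, $\nu(y)$ and the label. Suppose that, for a fixed $\eta>0$, every $y\in\partial\mathcal O_i$ with $|y|\ge m_i$ has a point $y'\in\partial\mathcal O_i$ with*
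$$|y'-y|\le\delta,\qquad p(y')\le p(y)-\eta. \tag{4}$$
*Define $u=\min\{|y|,m_i+p(y)\}$ on $\partial\mathcal O_i$ and $u=|x|$ elsewhere. Then $u$ is a rank with step $2\delta$ and arbitrarily small range.*

*Proof.* Note that $u(x)\le|x|$ everywhere. Let $y\in\partial\mathcal O_i$. If $u(y)=m_i+p(y)$, then $|y|\ge m_i$ and (4) gives the descent.

Otherwise $u(y)=|y|\le D_i+1$. The inner ball gives $D_i\le|y-\nu|-1$. Hence $|y|\le|y-\nu|$, that is, $y^\top\nu\le1/2$. Put
$$e=y/|y|,\qquad \gamma=1-e^\top\nu\ge3/4,\qquad x'=y+t(\nu-e),\qquad t=\delta/2 .$$
Then $|x'-y|\le\delta$, and
$$|x'-(y+\nu)|^2=1-2\gamma t(1-t)<1,\qquad |x'|^2=|y|^2-2\gamma t(|y|-t)\le(|y|-\gamma t/2)^2 .$$
The first inequality puts $x'$ in the outer ball, hence in $\mathcal F$. The second gives $u(x')\le u(y)-3\delta/16$.

From any other point with $|x|>2\delta$, move radially inward. Either we cover distance $\delta$, or we meet an obstacle at a point $y$ with $u(y)\le|x|$. In the latter case we apply one of the steps above. ∎

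We fix $\delta=\delta(n,r)$ so small that Lemma 1 turns this rank into a navigation function of range $r$. It remains to construct $p$.

**Convex obstacles.** A convex obstacle misses the origin, so it misses at least one of the two rays $\pm\mathbb R_+e_1$. The label consists of $m_i$ and a choice of $e=\pm e_1$ whose ray is missed. There are at most $4N$ labels. Let $\theta(y)\in(0,\pi]$ be the angle between $y$ and $e$, and set
$$p(y)=\begin{cases}|y|/(16N),&y^\top\nu\le1,\\[2pt] 1/8+\theta(y)/(8\pi),&y^\top\nu>1.\end{cases}$$

Suppose first that $y^\top\nu\le1$ and $|y|\ge m_i$. Let $y_T$ be the tangential part of $y$, and follow $\dot y=-y_T/|y_T|$ for time $\delta$. Convexity gives
$$\frac{d}{ds}(y^\top\nu)=-\frac{y_T^\top(D\nu)\,y_T}{|y_T|}\le0 ,$$
so the curve stays in the first case. Moreover, $y^\top\nu=\max_{w\in\mathcal O_i}w^\top\nu\ge-D_i$. Along the curve we thus have $|y^\top\nu|\le D_i$ and $|y|\ge D_i+1/8$, which imply $|y_T|\ge1/2$. The curve is well defined, and $|y|$ decreases at rate at least $1/(2N)$. So $p$ drops by at least $\delta/(32N^2)$.

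Suppose next that $y^\top\nu>1$. Intersect the boundary with a two-dimensional subspace containing $y$ and $e$. While $y^\top\nu>1$, the section is a regular curve whose polar angle changes at rate at least $y^\top\nu/|y|^2\ge N^{-2}$ per unit length. Follow it in the direction of decreasing $\theta$. It cannot reach $\theta=0$. Within length $\delta$, either we enter the first case and $p$ drops by at least $1/16$, or $p$ drops by at least $\delta/(8\pi N^2)$.

This proves (4), and hence the upper bound in (a).

**General obstacles.** Tile space by closed cubes of diameter $\delta/2$. Let $M=O(N^n)$ be the number that meet $\mathcal X$. The label consists of $m_i$ and the set of cubes meeting $\partial\mathcal O_i$, so it has $O(N^n)$ bits.

These cubes form a connected graph, with two cubes adjacent when they intersect. Let $Q^*$ be one nearest the origin, with ties broken in a fixed way. All its points have norm less than $m_i$. Let $4Mp(y)$ be the least graph distance to $Q^*$ from a cube containing $y$. A boundary point in the next cube of a shortest path gives (4), with $\eta=1/(4M)$. This proves the upper bound in (c).

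### 6.2 A center suffices for stars

We localize the star-to-sphere map of Rimon and Koditschek (1991). Round each center to a fixed lattice, with error at most $1/4$, and use the rounded point $c_i$ as the label. There are $O(N^n)$ labels, and (1) holds with $3/4$ in place of $1$.

Let $d_i=\operatorname{dist}(\cdot,\mathcal O_i)$. Where $d_i\le r_0$, define
$$T(x)=c_i+\Big[\tfrac12+\sigma(d_i(x))\big(|x-c_i|-\tfrac12\big)\Big]\frac{x-c_i}{|x-c_i|},$$
and put $T(x)=x$ elsewhere.

By star-shapedness, $d_i$ is nondecreasing along rays from $c_i$. Its radial derivative at $\partial\mathcal O_i$ is positive. The bracket therefore has positive radial derivative. So $T$ is a diffeomorphism from $\mathcal F$ onto the free space of the balls $\bar B(c_i,1/2)$.

Lemma 2 gives a navigation function $\varphi_k$ for these balls, and $\varphi_k\circ T$ is one for $\mathcal F$. If $d_i(x)<r_0$, its value depends only on $x$, $c_i$ and $d_i(x)$. If all $d_i(x)\ge r_0$, it depends only on $x$. This proves the upper bound in (b).

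### 6.3 Lower bound for convex obstacles

Suppose that $L$ labels suffice. Let $f$ be the navigation function of the empty world. In every world, $\varphi(x)=f(x)$ whenever no obstacle is in view. We assume nothing else about $f$.

For a radius $a<N$, let $z$ minimize $f$ on the sphere $|x|=a$. Choose coordinates so that $z=ae_n$. The minimum principle gives
$$f(x)\ge f(z)\qquad\text{whenever }|x|\ge a. \tag{5}$$
We will place tilted plates between $z$ and the goal. Set
$$a=\frac N{2n},\qquad \rho=2n(r+1)+1,\qquad w=2(\rho+r+1),$$
and take $N$ so large that $a>3w$. Write $x=(\hat x,x_n)$.

**The plates.** Let $\Delta\subset\mathbb R^{n-1}$ be a regular simplex centered at $0$, with inradius $2a$ and vertices $v_1,\dots,v_n$. Its barycentric coordinates satisfy $b_j\ge1/(2n)$ on $\{|\hat x|\le a\}$. Let $\mathcal T\subset[a/3,2a/3]$ be an arithmetic progression with spacing $4nw$ and $M\ge a/(12nw)$ terms. For $t\in\mathcal T^n$, put
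$$H_t(\hat x)=\sum_jt_jb_j(\hat x),\qquad Z_t=\operatorname{conv}\{(v_j,t_j):1\le j\le n\}.$$
Then $Z_t$ is the graph of $H_t$ over $\Delta$. Its slope is at most $1/12$ and its diameter is at most $4na$.

Let $\bar d$ be the convolution of $\operatorname{dist}(\cdot,Z_t)$ with a fixed smooth probability density supported in the unit ball. The obstacle is $\mathcal O_t=\{\bar d\le\rho\}$. The function $\bar d$ is smooth, convex, and within $1$ of the distance. On its level set $\rho$,
$$\|\nabla^2\bar d\|\le\frac1{\rho-2},\qquad|\nabla\bar d|\ge\frac{\rho-1}{\rho+1}.$$
The second bound follows from convexity, by comparison with the nearest point of $Z_t$. So $\partial\mathcal O_t$ has curvatures at most $1$, and the world $\{\mathcal O_t\}$ satisfies Assumption 1. The obstacle is out of view wherever $|x_n-H_t(\hat x)|\ge w$.

**The lowest point behind a plate.** Let $\pi_t$ be the nearest-point projection onto $Z_t$, and let
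$$E_t=\{x\in\mathcal F:(x-\pi_t(x))_n\ge0\}.$$
For $|x|\le a$, the projection of $x$ onto the hyperplane of $Z_t$ falls inside $Z_t$. So $(x-\pi_t(x))_n$ has the sign of $x_n-H_t(\hat x)$. In particular, $0\notin E_t$, and $z$ is interior to $E_t$ with $\varphi(z)=f(z)$.

Let $x_t$ minimize $\varphi$ on $E_t$, with value $\mu_t$. By the minimum principle, $\mu_t<f(z)$ and
$$x_t=y+s\omega,\qquad y=\pi_t(x_t),\qquad s\ge\rho-1,$$
where $\omega$ is a horizontal unit vector. The point $y$ maximizes $\omega^\top(\cdot)$ on $Z_t$, so $\omega^\top y\ge2a$ and $|x_t|>a$. By (5), the obstacle must be in view at $x_t$. Hence $s\le\rho+r+1$.

For an affine function $H$, put $F(H)=\min\{f(x):|x|\le a,\ x_n\ge H(\hat x)\}$. We claim that
$$F(H_t-w)<\mu_t\le F(H_t+w). \tag{6}$$
The set defining the right side lies in $E_t$, and $\varphi=f$ there. For the left side, consider $\{x\in\mathcal F:x_n\ge H_t(\hat x)-w\}$. This set excludes the origin and has $x_t$ in its relative interior. Its minimum is therefore less than $\mu_t$ and is attained on the bounding hyperplane, where $\varphi=f$. By (5), it is attained within $|x|<a$. This proves (6).

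Increasing one coordinate of $t$ raises $H_t$ by at least $2w$ on $\{|\hat x|\le a\}$. By (6), *$\mu_t$ is strictly increasing in each coordinate of $t$.*

**One vertex is invisible.** Choose $j=j(t)$ minimizing $\hat\omega^\top v_j$. For any $\tau\in\mathcal T$, the point $V=(v_j,\tau)$ satisfies $\omega^\top(V-y)\le-4a$. In particular, $y$ lies in the facet $Y$ of $Z_t$ opposite vertex $j$.

Let $x\in B(x_t,r+1)$, and let $\bar y$ be its projection onto $Y$. Both the projection and the identity minus the projection are nonexpansive. Thus $|\bar y-y|\le r+1$ and $|x-\bar y-s\omega|\le r+1$, which give
$$(x-\bar y)^\top(V-\bar y)\le s(-4a+r+1)+4na(r+1)<0 .$$
So $\bar y$ is also the projection of $x$ onto $\operatorname{conv}(Y\cup\{V\})$, whatever the value of $\tau$.

Suppose that $t'$ differs from $t$ only in coordinate $j(t)$ and that the two obstacles have the same label. Then $x_t\in E_{t'}$, and its view is the same in both worlds. Hence $\mu_{t'}\le\mu_t$. If also $j(t')=j(t)$, the reverse inequality holds, and strict monotonicity gives $t=t'$.

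Thus $t$ is determined by its label, the index $j(t)$, and its other $n-1$ coordinates. It follows that $M^n\le L\,n\,M^{n-1}$, so
$$L\ge\frac Mn\ge\frac{N}{24n^3w}.$$
This completes (a). Since $\mathsf{Convex}\subset\mathsf{Star}$, it also gives the first lower bound in (b).

### 6.4 Lower bound for planar stars

We show that the label must essentially determine the angular order of certain fixed points, as seen from the center. Let $n=2$ and $a=N/10$, and choose $z=(0,a)$ as in (5). Put $o=(0,a/2)$, $\rho=2(r+2)$ and $g=100\rho$.

**Landmarks and centers.** On the right, take two *near landmarks* $o+(3a,\pm a/4)$ and a row of *far landmarks* $o+(6a,jg)$, with $j\in\mathbb Z$ and $|jg|\le a$. Take their mirror images on the left.

From a center $c=o+a\xi$, the rays through the right near landmarks meet the far row at heights, relative to $o$,
$$H_\pm(c)=a\Big[\xi_2+\Big(\pm\frac14-\xi_2\Big)\frac{6-\xi_1}{3-\xi_1}\Big].$$
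The Jacobian of $(H_+,H_-)$ is nonsingular at $\xi=0$. So there is a small absolute constant $\epsilon>0$ such that, for centers with $|\xi|\le\epsilon$,
$$|H_\pm(c)\mp a/2|\le a/8,\qquad\max_\pm|H_\pm(c)-H_\pm(c')|\ge\epsilon|c-c'| .$$
The same holds on the left. Take the centers in this disk that lie on a square lattice of spacing $3g/\epsilon$. There are $\Omega(N^2)$ of them.

For each center, discard the far landmarks at distance less than $g$ from the hitting points, and retain all other landmarks. For two distinct centers, on either side, some hitting point moves by at least $3g$. A far landmark between its two positions is retained by both. Hence:

> (∗) For any two distinct centers and either side, some pair of landmarks is retained by both and appears in opposite angular orders.

**The obstacles.** Join $c$ to its retained landmarks by segments. Their slopes are at most $1/5$ in absolute value, and adjacent segments make an angle $\phi\ge g/(7a)$. Thicken the segments by $\rho$, and round each concave corner with an arc of radius $\rho$. These arcs lie within $2\rho/\sin(\phi/2)\le a/3$ of $c$.

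The boundary consists of straight pieces and arcs of radius $\rho$, and $\nu^\top(y-c)\ge\rho$ on each of them. Smooth the curvature jumps in small neighborhoods of the junctions. For large $N$, this gives a world in $\mathsf{Star}$, with $z$ above the obstacle and the goal below it. No obstacle is in view at $z$.

For a retained right landmark $P$, let $G_P=\{P+te_1:\rho\le t\le2\rho\}$, and use $-e_1$ on the left. All other segments pass at distance at least $30\rho$ from $P$. The views along $G_P$ are therefore those of the disk $\bar B(P,\rho)$. So
$$h(P)=\min_{G_P}\varphi$$
depends only on $P$ and the label.

Extend $G_P$ to the outer wall, parallel to its own segment, to obtain a cut. Along the extension no obstacle is in view and $|x|>a$, so $\varphi\ge f(z)$.

**The order is forced.** List the retained landmarks in angular order from top to bottom, as $P_1,P_2,\dots$ on the left and $Q_1,Q_2,\dots$ on the right. Suppose that $h(P_1)\le h(Q_1)$; the other case is symmetric.

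The cuts at $P_j$ and $Q_1$ divide the annulus $\mathcal F$ into two parts. The upper part excludes the goal. It has $z$ and every $G_{P_i}$ with $i<j$ in its relative interior. Its minimum is less than $f(z)$, so it is attained on $G_{P_j}\cup G_{Q_1}$. Thus
$$\min\{h(P_j),h(Q_1)\}<h(P_i)\qquad(i<j).$$
Taking $i=1$ shows that the minimum on the left is $h(P_j)$. So $h$ is strictly decreasing along the left landmarks.

Every center therefore has a side on which $h$ is strictly decreasing. By (∗), two centers cannot share both this side and their label. Hence $2L$ is at least the number of centers, which completes (b).

### 6.5 Lower bound for general obstacles

Write $x=(x_1,x_\perp)$, and consider the pipe $\{|x_1|\le4,\ 1\le|x_\perp|\le2\}$. Filling its bore over either $[-4,-3]$ or $[3,4]$ produces a cup, which is a ball once its corners are rounded.

Place one cup in each cell of a cubic array, choosing the closed ends independently. Join consecutive cups along a path through the array, by disjoint rods attached to their outer walls. A chain of balls joined in this way is again a ball. The construction can be made with finitely many smooth local shapes.

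Now dilate by a constant depending only on $n$ and $r$, and place the array away from the goal and the wall. For a large enough constant, Assumption 1 holds. Moreover, no end of a pipe is visible from the two cross sections $\Gamma_-$ and $\Gamma_+$ of its bore that were originally at $x_1=-1$ and $x_1=1$. The workspace has room for $M=\Omega(N^n)$ cups.

If the left end of a cup is closed, apply the minimum principle to the part of its bore to the left of $\Gamma_+$. This gives
$$\min_{\Gamma_+}\varphi<\min_{\Gamma_-}\varphi .$$
If the right end is closed, the opposite strict inequality holds. Both minima depend only on the cell and the label. The label therefore determines all $M$ choices, so $L\ge2^M$. This completes the proof of Theorem 3. ∎

## 7 Conclusions

We characterized the classes of unit-resolution worlds that have uniform local navigation functions, and we measured the extra information required by three standard classes. Convex obstacles need about $\log_2N$ bits each, in every fixed dimension. Planar stars need as many bits as a center, and general shapes need as many as a map, up to a constant factor.

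Two questions remain. For stars in dimension $n\ge3$, the coefficient of $\log_2N$ is only known to lie between $1$ and $n$. Also, Lemma 1 produces a finite table of local models, and we give no useful bound on its size. A closed formula for the convex case, using the same labels, would be the natural next step toward implementation.

## Appendix A. Proof of Lemma 1

We use the following form of the classical cancellation of a local minimum.

**Lemma 4.** *Let $\psi$ be a smooth Morse function on a connected open set $U\subset\mathbb R^n$, $n\ge2$. Let $p$ be a local minimum, and suppose that $\psi(q)<\psi(p)$ for some $q\in U$. There is a Morse function $\tilde\psi\le\psi$, equal to $\psi$ outside a compact subset of $U$, such that every local minimum of $\tilde\psi$ is a local minimum of $\psi$ other than $p$, with the same value.*

*Proof.* See Appendix B. ∎

Let $\eta$ be the margin of the rank $u$. Assume $\delta\le1/100$, and put $\epsilon=\min\{\delta,\eta\}/100$. We work on $\bar B(0,N+1)$. Fix a fine lattice containing the origin and a smooth nonnegative partition of unity $\{\chi_z\}$ indexed by it. Each $\chi_z$ is supported in $B(z,\epsilon)$ and equals $1$ near $z$. Let $B_0$ be a closed ball about the origin near which $\chi_0=1$.

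**Step 1: smoothing the rank.** If $B(z,\delta)$ meets $\mathcal F$, let $\bar u(z)$ be the infimum of $u$ on $B(z,\delta)\cap\mathcal F$. Let $w_z$ be $\bar u(z)-\max\{|z|-\delta,0\}$, rounded down to a multiple of $\epsilon$. For other $z$, put $w_z=0$. Define
$$\psi_0=\vartheta+\sum_zw_z\chi_z .$$
Here $\vartheta$ is a fixed smooth radial function, equal to $|x|-\delta$ for $|x|\ge\delta$, whose only critical point is a nondegenerate minimum at $0$. The $w_z$ are uniformly bounded. We can therefore make this minimum so deep that $\psi_0(0)\le\psi_0(x)-\eta$ for all $x\notin B_0$, in every world.

We claim that every $x\in\mathcal F\setminus B_0$ has a point $q$ with
$$|q-x|\le5\delta,\qquad d(q)\ge\delta/2,\qquad\psi_0(q)\le\psi_0(x)-\eta/2. \tag{A.1}$$

If $|x|\le5\delta$, take $q=0$. Otherwise, some lattice point $z$ within $\epsilon$ of $x$ has $\bar u(z)\le\psi_0(x)+2\epsilon$. Choose $y\in B(z,\delta)\cap\mathcal F$ with $u(y)\le\bar u(z)+\epsilon$, and let $y'$ be given by (3). Move $y'$ along the normal to depth $3\delta/4$ if it is shallower, and round to a lattice point $q$. Then $|q-y'|<\delta$, $d(q)\ge\delta/2$ and $|q-x|\le4\delta$. Finally,
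$$\psi_0(q)\le\bar u(q)\le u(y')\le\psi_0(x)+3\epsilon-\eta ,$$
which proves (A.1).

**Step 2: repulsion from the boundary.** Let $\xi$ be smooth and nonincreasing. Require it to be constant on $(-\infty,-\delta]$, to have slope $-1$ on $[0,\delta/4]$, and to vanish on $[\delta/3,\infty)$. The functions $\xi(d)$ are bounded in $C^2$ over all worlds. By Arzelà–Ascoli, they have arbitrarily fine finite $C^1$ nets on each $\bar B(z,\epsilon)$.

Choose an approximation $g_z$ of $\xi(d)$ from a fixed such net of smooth nonnegative functions. The choice depends only on $\xi(d)$ in that ball, and $g_z=0$ when $\xi(d)$ vanishes there. For fine enough nets, $g=\sum_z\chi_zg_z$ is within $\epsilon$ of $\xi(d)$ in $C^1$. Also $g\ge0$, and $g=0$ on $\{d\ge\delta/2\}$.

The open set $\Omega=\{g<\xi(\delta/5)\}$ satisfies
$$\{d\ge\delta/4\}\subset\Omega\subset\{d>\delta/6\}.$$
Put $\psi_1=\psi_0+\Lambda g$, with the constant $\Lambda$ so large that, in every world,
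$$\nabla\psi_1^\top\nabla d\le-2\qquad\text{on }\{0\le d\le\delta/4\}. \tag{A.2}$$
Property (A.1) holds for $\psi_1$, since $g\ge0$ and $g(q)=0$. The pair $(\psi_1,g)$ belongs to a finite list. Near any free point, it is determined by the view of range $r+O(\delta)$.

**Step 3: a schedule of local changes.** Tile space by cubes of diameter $\delta$. Color them periodically so that distinct cubes of one color are more than $100\delta$ apart. The number $J$ of colors depends only on $n$. We make two sweeps through the colors, treating all cubes of one color at once.

Each change will be supported in a compact subset of $\Omega$ within $20\delta$ of its cube. Its required properties involve only $\Omega$ and the current function within $30\delta$ of the cube. For each occurring local datum, we fix one admissible change. There are $2J$ rounds, so the final function has range $r+C_n\delta$ and still belongs to a finite list.

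*The first sweep removes degeneracy.* Suppose that a closed cube contains degenerate critical points in $\Omega$. By (A.2), which persists up to an error $\epsilon$, they form a compact subset of $\Omega\setminus B_0$. Add $\zeta(x)v^\top x$, where the cutoff $\zeta$ equals $1$ near this subset and is supported in $\Omega\setminus B_0$, within $\delta$ of the cube.

By Sard's theorem, there are arbitrarily small $v$ that make all critical points in the cube and in $\Omega$ nondegenerate. Choose $v$ so small that previously treated cubes keep this property and the change has $C^1$ norm at most $\epsilon/J$. The sweep ends with a function $\psi_2$ that is Morse on $\Omega$. It satisfies (A.1) with margin $\eta/4$, and (A.2) with bound $-1$.

*The second sweep removes minima.* Let $p\ne0$ be a local minimum of $\psi_2$ in $\Omega$. Then $p\notin B_0$ and $d(p)>\delta/4$. Take $q$ from (A.1). We claim that $p$ and $q$ are joined within $\Omega\cap B(p,20\delta)$.

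If $d(p)>6\delta$, use the segment. Otherwise put $e=\nabla d(p)$, so that $e^\top\nabla d\ge1/2$ on $B(p,20\delta)$. Use the polygon with vertices
$$p,\qquad p+10\delta e,\qquad q+10\delta e,\qquad q .$$
Its first and last legs have $d\ge d(p)$ and $d\ge d(q)$, respectively. Its middle leg is within $5\delta$ of a point of depth at least $d(p)+5\delta$. So $d>\delta/4$ along the whole polygon, which proves the claim.

Apply Lemma 4 in the component of $\Omega\cap B(p,20\delta)$ containing $p$. Do this in turn for the finitely many nonzero minima remaining in the cube. The function only decreases, no minimum is created, and surviving minima keep their values. The point $q$ therefore remains lower than $p$ until $p$ is removed. The sweep ends with a Morse function $\psi$ that has no nonzero local minimum in $\Omega$.

**Step 4: normalization.** Add a common constant so that $\psi\ge0$ throughout the finite list. Let $\hat\sigma$ be a cutoff like $\sigma$, but equal to $1$ on $[\delta/12,\infty)$. Put
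$$\varphi=1-\hat\sigma(d)\,e^{-\psi}.$$
On $\{0\le d\le\delta/6\}$ we have $\psi=\psi_1$ up to the constant. So (A.2) gives
$$\nabla\varphi^\top\nabla d\le-e^{-\psi}(\hat\sigma'+\hat\sigma)\le-c<0, \tag{A.3}$$
with $c$ independent of the world.

On $\{d>\delta/12\}$ we have $\varphi=1-e^{-\psi}$. There are no critical points in $\mathcal F\setminus\Omega$, by (A.2) and (A.3). Thus $\varphi$ is Morse, equals $1$ exactly on the boundary, and has no nonzero local minimum. Its global minimum must be the origin, so it is a navigation function.

To check uniformity, fix a step $\delta'>0$. Where $d\le\delta/7$, (A.3) gives a uniform descent along the normal. All other free points lie in the compact set $\{g\le\xi(\delta/7)+\epsilon\}$. On its $\delta/100$-neighborhood we have $d>\delta/12$, so $\varphi=1-e^{-\psi}$ there. Every point of this set with $|x|\ge\delta'$ has a strictly lower point at distance less than $\min\{\delta',\delta/100\}$. Compactness, and the finiteness of the list of pairs $(\psi,g)$, give a common positive margin.

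Finally, suppose that $u=|x|$ on $\operatorname{int}\mathcal F$. Then $w_z=0$ whenever $d(z)\ge\delta$, so $\psi_1=\vartheta$ on $\{d\ge2\delta\}$. Changes are made only near nonzero critical points. After $2J$ rounds they remain within $C_n\delta$ of the boundary, which proves the last assertion. ∎

## Appendix B. Proof of Lemma 4

A compactly supported diffeomorphism of $U$ can fix $q$ and move $p$ arbitrarily close to it. Hence $U$ contains a smoothly embedded closed ball centered at $q$, with $p$ in its interior. In the coordinates of this ball, choose a smooth radial function $\tau$ whose only critical point is a minimum at $q$, and such that
$$\psi(q)<\tau(q)<\tau(p)<\psi(p),\qquad\tau>\psi+1\ \text{ near the boundary}.$$

By Sard's theorem, after adding a small constant to $\tau$, zero is a regular value of $\psi-\tau$. We may also arrange that $\{\psi=\tau\}$ avoids the finitely many critical points of $\psi$ in the ball. The three vectors $\nabla\psi$, $\nabla\tau$ and $v=\nabla\psi-\nabla\tau$ are then bounded away from zero near this set.

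Let $\mu$ be smooth, with $\mu(t)=\max\{t,0\}$ for $|t|\ge1$ and $\mu''>0$ on $(-1,1)$. For small $s>0$, set
$$\tilde\psi=\psi-s\,\mu\big((\psi-\tau)/s\big)$$
on the ball, and $\tilde\psi=\psi$ elsewhere. Then $\tilde\psi\le\psi$.

Outside the band $\{|\psi-\tau|\le s\}$, this function coincides locally with $\psi$ or with $\tau$. It equals $\tau$ near $p$ and $\psi$ near $q$. So its critical points outside the band are critical points of $\psi$ other than $p$, near which nothing has changed.

At a critical point in the band, $(1-\mu')\nabla\psi+\mu'\nabla\tau=0$. This confines $\mu'$ to a compact subinterval of $(0,1)$ independent of $s$, so $\mu''$ is bounded below by a positive constant. The Hessian is
$$(1-\mu')\nabla^2\psi+\mu'\nabla^2\tau-s^{-1}\mu''\,vv^\top ,$$
which has a negative eigenvalue when $s$ is small.

These critical points form a compact subset of the open band, where $\tilde\psi<\psi$. Add a small generic linear function, cut off inside the open band, to make them nondegenerate. A sufficiently small change preserves both the inequality $\tilde\psi\le\psi$ and the negative eigenvalue at every critical point in the band. ∎
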